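# Distributed optimization of arbitrary convex costs at a cost-independent exponential rate over general strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows that exponential convergence of distributed optimization over a digraph needs neither strong convexity nor smoothness, and can be obtained with messages of bounded bit length. The costs are arbitrary convex functions on $\mathbb R^m$, the $n$ agents communicate in synchronous rounds, and local arithmetic is exact. First, suppose that the agents know a bounded search region, a bound on the variation of the costs there, and bounds on $n$ and on the mixing time $\tau$ of the network. Relative accuracy $\epsilon$ is then reached with $O(m\log(m/\epsilon)+\log n)$ subgradients per agent and $O(\tau\log(nm))$ rounds per subgradient. Second, if the digraph is strongly connected in every round and the total cost has a minimizer, none of this knowledge is needed. The objective error then decays exponentially at a rate of order $1/(m\tau\log(nm))$, whatever the costs. A sampled-data version for continuous-time agents converges exponentially for all positive gains. Finally, on every fixed strongly connected digraph, the first algorithm with suitable weights is optimal among deterministic protocols with such messages, up to a factor $m$ and logarithms of $n$ and $m$.

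**Key Words:** Multiagent systems; Strongly connected digraph; Nonsmooth convex optimization; Cutting planes; Finite data rate

## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging messages with neighbors. One-way links make this harder, because the graph need not be weight-balanced. Reference [1] has addressed the difficulty with the product $L_1L_2$ of the out-degree and in-degree Laplacians. Its main theorem asserts convergence for all positive gains, and exponential rates are given under further parameter conditions. These results assume strongly convex costs, Lipschitz gradients and a spectral condition on $L_1L_2$. The last condition already fails on the directed cycle with five agents (Section 6).

Much has been learned since about removing conditions on the graph. Linear convergence on unbalanced digraphs has been obtained in [2, 3], with acceleration in [4] and with quantized messages in [5]. Protocols that need no network parameters have been given in [6, 7]. The linear rates in this literature rely on regularity of the costs and deteriorate with their condition number. For general convex costs, the guarantees of [8] are polynomial in $1/\epsilon$, as are the dimension-free optimal bounds of [9] for undirected graphs. The recent work [10] relaxes Lipschitz smoothness, with a sublinear rate.

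On the other hand, centralized cutting-plane methods converge exponentially for every convex function [11, 12]. The obstacle to distributing them is that each step needs a sum of subgradients, with a precision that grows as the error falls. Computing every sum afresh by consensus costs order $\log^2(1/\epsilon)$ rounds in total. Exact finite-time averaging [13] avoids this on a fixed graph, but transmits exact real numbers.

The closest earlier work on finite messages is [14]. For two processors, it uses $O(\log(1/\epsilon))$ bits when $m=1$, and $O(m^2\log(1/\epsilon)(\log m+\log(1/\epsilon)))$ bits in general. Cutting-plane protocols with a coordinator or a blackboard have been developed further in [15, 16], and cuts are exchanged over digraphs in [17]. One can also avoid sums by giving each labeled agent an epigraph variable, but this raises the dimension to $m+n$.

This paper makes three contributions.

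1) A protocol is constructed for arbitrary convex costs. Given bounds on the search region, the costs and the network, it needs $O(m\log(m/\epsilon)+\log n)$ iterations, and neither the length of an iteration nor the size of a message depends on $\epsilon$ (Theorem 1).

2) When the digraph is strongly connected in every round, all prior knowledge is removed (Theorems 2 and 3). Thus Assumptions 1, 2 and 4 of [1] are replaced by convexity and the existence of a minimizer, and the exponential rate no longer depends on the costs.

3) A lower bound for deterministic finite-bit protocols is proved on every fixed strongly connected digraph (Theorem 4).

The main new observation is a dichotomy. Either all compensated local subgradients are small enough to be averaged in fixed precision, or a large one yields a valid cut without the other subgradients being summed. The remaining ingredients are known: inscribed ellipsoids [12], push-sum [18], maximum consensus as a stopping test [19], zooming quantizers [20], and rounding cuts in the coordinates of the current region (cf. [15]).

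Section 2 states the problem. Sections 3 and 4 treat discrete-time and continuous-time agents. Section 5 proves the lower bound, Section 6 gives examples, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ its unit ball. A convex body is a compact convex set with nonempty interior. We write $\ln^+a=\ln\max\{1,a\}$ and
$$\Lambda=\lceil 13+4\log_2(nm)\rceil .$$

## 2 Problem Formulation

There are $n\ge2$ agents. In round $k=0,1,\dots$, agent $j$ can send to agent $i$ if $(j,i)$ is an edge of the digraph $G(k)$. Let $C(k)=[c_{ij}(k)]$ be a column-stochastic matrix with $c_{ij}(k)=0$ unless $i=j$ or $(j,i)$ is an edge. Agent $j$ knows its own column.

The *default weights* are $c_{ij}=1/(1+d_j^{out})$ for $j$ itself and for each of its $d_j^{out}$ out-neighbors. They require no labels.

Put $\Phi(l,k)=C(l-1)\cdots C(k)$. For a column-stochastic $P$, let $\vartheta(P)$ be half the largest $\ell_1$ distance between two columns. This coefficient is submultiplicative, and $\|Pv\|_1\le\vartheta(P)\|v\|_1$ whenever the entries of $v$ sum to zero [21].

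Agent $i$ can evaluate a subgradient of its cost $f_i$ at any point. The goal is to minimize
$$F(x)=\frac1n\sum_{i=1}^nf_i(x)\tag{1}$$
over a common convex body or over $\mathbb R^m$. The minimum is denoted by $F^*$.

**Assumption 1** *Each $f_i:\mathbb R^m\to\mathbb R$ is convex.*

**Assumption 2** *There is an integer $\tau\ge1$ such that, in any $\tau$ consecutive rounds, information can travel from every agent to every other, and $\vartheta(\Phi(k+\tau,k))\le1/2$ for all $k$.*

**Lemma 1** *Assumption 2 holds in each of the following cases.*

*(a) The weights are the default ones, and for some $W$ the union of any $W$ consecutive digraphs is strongly connected.*

*(b) The digraph is fixed and strongly connected with diameter $D$. One agent, the root, keeps all its weight, and every other agent puts weight one on the next vertex of a shortest path to the root. For these routing weights, $\tau=D$ and $\vartheta(\Phi(k+D,k))=0$.*

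**Proof** In (a), the set reached from a given agent grows in every window of $W$ rounds until it contains all agents. Hence every entry of $\Phi(k+(n-1)W,k)$ is at least $n^{-(n-1)W}$. Its coefficient $\vartheta$ is therefore bounded away from one, and submultiplicativity gives the claim. In (b), every column of $\Phi(k+D,k)$ is the unit vector of the root. ■

By John's theorem [22], a convex body $K\subset\mathbb R^m$ contains a unique ellipsoid of maximal volume, $E(K)=c+S\mathbb B$ with $S$ symmetric positive definite, and $K\subset c+mS\mathbb B$. Write $\nu(K)=\det S$ and $\zeta(z)=S^{-1}(z-c)$. Then
$$\|\zeta(z)\|_1\le m^2\qquad(z\in K).\tag{2}$$

The next lemma is a shallow-cut version of the estimate in [12].

**Lemma 2** *If $q\ne0$ and $K'=\{z\in K:q^T\zeta(z)\le\|q\|/4\}$, then $K'$ is a convex body and $\nu(K')\le\frac{32}{33}\nu(K)$.*

**Proof** Change coordinates so that $E(K)=\mathbb B$, and put $e=q/\|q\|$. The set $K'$ contains $\mathbb B/4$, so it is a convex body. Write $E(K')=a+A\mathbb B$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$.

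By convexity, $K$ contains $a/2+\frac12(I+A)\mathbb B$. Thus $\prod_l(1+\lambda_l)/2\le1$, and so
$$\det A\le\prod_l\frac{4\lambda_l}{(1+\lambda_l)^2}.$$
Every factor is at most one. If some $\lambda_l\le1/2$, then $\det A\le8/9$ and we are done.

Suppose that all $\lambda_l>1/2$. For $u\in\mathbb R^m$, put $s=a^Tu/2$ and $M=\max\{\|u\|-s,\ \|Au\|+s\}\ge0$. Then
$$u^TAu\le\|u\|\,\|Au\|\le(M+s)(M-s).$$
Consequently,
$$s+\sqrt{u^TAu+s^2}\le s+M=\max\{\|u\|,\ a^Tu+\|Au\|\}.$$
The right side is at most the support function of $K$ at $u$. Hence $K$ contains $a/2+(A+aa^T/4)^{1/2}\mathbb B$, which gives
$$\det A\cdot(1+a^TA^{-1}a/4)\le1.$$
Let $r=\|Ae\|>1/2$. The cut implies $-a^Te\ge r-1/4\ge r/2$. By the Cauchy–Schwarz inequality, $a^TA^{-1}a\ge(a^Te)^2/(e^TAe)\ge r/4\ge1/8$. Therefore $\det A\le32/33$. ■

**Definition 1** *The outputs $x_i(k)$ converge exponentially with rate $\rho>0$ if there is a constant $C$ such that $F(x_i(k))-F^*\le Ce^{-\rho k}$ for all $i$ and $k$. The definition in continuous time is the same.*

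If $F$ is strongly convex, this gives $\|x_i(k)-x^*\|\le C'e^{-\rho k/2}$, which is the notion used in [1].

## 3 Distributed optimization algorithm with discrete-time dynamics

The algorithm has two positive integer parameters, a duration $T$ and a precision $b$. Let $Q$ truncate every coordinate toward zero to a multiple of $\eta=2^{-b}$. Two communication routines are used.

*Flood* ($T+1$ rounds). Each agent starts with a word. Words are ordered lexicographically, with the empty word smallest. For $T$ rounds, every agent replaces its word by the largest among its own and those it receives. In the last round it only compares, and raises an *alarm* if it receives a word different from its own.

*Push* ($T$ rounds). Each agent holds a vector $\xi_j\in\mathbb R^{m+1}$. In each round it sends $Q(c_{ij}\xi_j)$ to each out-neighbor $i$, subtracts what it has sent, and adds what it receives.

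In every coordinate, Push splits a number into pieces of the same sign. It therefore preserves the sum over the agents, preserves nonnegativity, and does not increase the $\ell_1$ norm.

Let $X$ be a convex body and $\Gamma_0>0$. Every agent stores a region $K$, a candidate $y$, a gap $\Gamma$, a threshold $H$ and a private vector $\omega_i$. Initially $K=X$, $y$ is the center $y_0$ of $E(X)$, $\Gamma=\Gamma_0$, $H=1$ and $\omega_i=0$. Put $\sigma=1/(32m^4)$. One iteration takes $3T+2$ rounds.

**Algorithm 1**

1. Compute $E(K)=c+S\mathbb B$ and a subgradient $g_i\in\partial f_i(c)$. Set $v_i=S(g_i+\omega_i)/\Gamma$.

2. If $\|v_i\|_\infty>H$, take as word the index and sign of a coordinate of $v_i$ of largest modulus. Otherwise take the empty word. Run Flood.
   - If the result is empty, the iteration is *regular*. Set $w_i=v_i$.
   - Otherwise it is *steep*. Set $w_i=Hv_i/\|v_i\|_\infty$ if the agent's own word equals the result, and $w_i=0$ if not.

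3. Run Push from $(w_i,1)$, obtaining $(\tilde w_i,\mu_i)$.

4. Take the word $Q(\tilde w_i/\mu_i)$ if $\mu_i\ge1/2$, and the empty word otherwise. Run Flood and call the result $q$. Raise an alarm if $q$ is empty or $\|\tilde w_i-\mu_iq\|_\infty>\sigma$.

5. Make one of three updates.
   - (a) If the iteration is regular and $\|q\|_\infty\le1/(4m^2)$, set $y\leftarrow c$ and $\omega_i\leftarrow\Gamma S^{-1}\tilde w_i-g_i$, and then halve $\Gamma$.
   - (b) If it is steep and $\|q\|_\infty<5$, double $H$. Raise an alarm if now $H>2^b$.
   - (c) Otherwise set $K\leftarrow\{z\in K:q^T\zeta(z)\le\|q\|/4\}$.

An agent that raises an alarm stays silent for the rest of the run. In every run, the inputs of Push have entries of modulus at most $2^b$. Every transmitted number is thus a multiple of $2^{-b}$ of modulus at most $2n2^b$, and each message has $O(m(b+\log n))$ bits.

**Remark 1** *The vectors $\omega_i$ play the role of the compensation variables in [1] and always sum to zero. Push acts through the out-degree weights, while Flood uses only in-neighbors. In [1] an out-degree operation and an in-degree operation are multiplied. Here they are run in separate phases, so no spectral condition on their product arises.*

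Call a run *consistent* if no alarm is raised and every Flood ends with the largest initial word at all agents. In a consistent run all agents hold the same $(K,y,\Gamma,H)$. Write $\bar w=\frac1n\sum_iw_i$.

**Lemma 3** *In a consistent run,*
$$\|\bar w-q\|_\infty\le\sigma,\qquad H<12n.\tag{3}$$
*Moreover, the run is consistent, for any $X$ and $\Gamma_0$, if information can travel between all agents in any $T$ consecutive rounds and*
$$\vartheta(\Phi(k+T,k))\le2^{-\Lambda}\ \text{ for all }k,\qquad b\ge\Lambda+\log_2T.\tag{4}$$

**Proof** Push gives $\sum_i\tilde w_i=n\bar w$ and $\sum_i\mu_i=n$. Averaging the test in Step 4 proves the first inequality in (3).

In a steep iteration, at least one $w_i$ is nonzero. All nonzero $w_i$ have the same value $H$ or $-H$ in the selected coordinate. Hence $\|q\|_\infty\ge H/n-\sigma$. Update (b) can therefore occur only when $H<6n$, which proves the second inequality.

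For the last assertion, suppose that the run is consistent before some iteration. Both Floods of that iteration complete. The word $q$ is nonempty, since some $\mu_i\ge1$.

In each coordinate, one round of Push differs from multiplication by $C(k)$ by at most $2n^2\eta$ in $\ell_1$ norm. Column-stochastic matrices do not expand this norm. Since $\|w_i\|_\infty\le H<12n$, every coordinate $l$ satisfies
$$\sum_i|\tilde w_{il}-\mu_i\bar w_l|\le2nH2^{-\Lambda}+2n^2T\eta(1+H)\le\Delta,$$
where $\Delta=24n^22^{-\Lambda}+26n^3T\eta$.

The agent that proposed $q$ has $\mu_i\ge1/2$, so $\|q-\bar w\|_\infty\le2\Delta+\eta$. Using $\mu_i\le n$ and $T\eta\le2^{-\Lambda}$, we obtain for every agent
$$\|\tilde w_i-\mu_iq\|_\infty\le3n\Delta+n\eta\le151\,n^42^{-\Lambda}\le\sigma .$$
Finally, $12n\le2^b$, so update (b) raises no alarm. Induction completes the proof. ■

The next lemma contains the dichotomy. In it, $F^*=\min_XF$.

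**Lemma 4** *Let Assumption 1 hold, and suppose that*
$$\Gamma_0\ge\frac1n\sum_i\Big(f_i(y_0)-\min_Xf_i\Big).\tag{5}$$
*Throughout a consistent run:*

*(i) $\sum_i\omega_i=0$;*

*(ii) there are $\gamma_i\ge0$ with $\sum_i\gamma_i\le n\Gamma$ such that*
$$\phi_i(z):=f_i(z)-f_i(y)+\omega_i^T(z-y)\ge-\gamma_i\qquad(z\in K);$$

*(iii) $K$ contains $Z=\{z\in X:F(z)\le F^*+\Gamma/(32m^2)\}$.*

*In particular, $F(y)-F^*\le\Gamma$.*

**Proof** The three properties hold initially by (5), and update (b) does not affect them. Both $c$ and $y$ always lie in $X$.

*Update (a).* Let $\Gamma$ denote the gap before halving, and $\omega_i^+$ the new private vector. The iteration is regular, so
$$\sum_i\Gamma S^{-1}\tilde w_i=\sum_i(g_i+\omega_i)=\sum_ig_i .$$
This preserves (i). For $z\in K$, the subgradient inequality and (2) give
$$f_i(z)-f_i(c)+(\omega_i^+)^T(z-c)\ge\Gamma\tilde w_i^T\zeta(z)\ge-\Gamma m^2\|\tilde w_i\|_\infty .$$
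Take $\gamma_i=\Gamma m^2\|\tilde w_i\|_\infty$. By the test in Step 4,
$$\sum_i\gamma_i\le n\Gamma m^2(\|q\|_\infty+\sigma)\le n\Gamma/2 .$$
Thus (ii) holds with the halved gap. Property (iii) persists because $Z$ shrinks.

*Update (c).* Properties (i) and (ii) persist because only $K$ changes, and it shrinks. Fix $z\in Z\subset K$. We show that $z$ survives the cut. By (2) and (3),
$$q^T\zeta(z)\le\bar w^T\zeta(z)+\frac1{32m^2}.\tag{6}$$

Suppose that the iteration is regular. By (i), $\bar w=S\bar g/\Gamma$, where $\bar g=\frac1n\sum_ig_i\in\partial F(c)$. Hence
$$\bar w^T\zeta(z)\le\frac{F(z)-F(c)}{\Gamma}\le\frac1{32m^2}.$$
Since $\|q\|_\infty>1/(4m^2)$, inequality (6) yields $q^T\zeta(z)\le1/(16m^2)\le\|q\|/4$.

Suppose that the iteration is steep. Apply (ii) at the point $c\in K$ to get
$$\phi_i(z)\ge\phi_i(c)+(g_i+\omega_i)^T(z-c)\ge-\gamma_i+\Gamma v_i^T\zeta(z).$$
We also have $\phi_i(z)\ge-\gamma_i$. Each $w_i$ is a multiple of $v_i$ by a factor in $[0,1]$. A convex combination of the two bounds therefore gives
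$$\phi_i(z)\ge-\gamma_i+\Gamma w_i^T\zeta(z).$$
Averaging over $i$ and using (i), we find
$$\bar w^T\zeta(z)\le1+\frac{F(z)-F(y)}\Gamma\le1+\frac1{32m^2}.\tag{7}$$
Since $\|q\|_\infty\ge5$, inequalities (6) and (7) yield $q^T\zeta(z)\le5/4\le\|q\|/4$. This proves (iii).

By (iii), a minimizer lies in $K$. Averaging (ii) at that point gives $F(y)-F^*\le\Gamma$. ■

**Lemma 5** *Under the hypotheses of Lemma 4, let $Y\subset X$ be a convex body containing a minimizer $x^*$, and put $M=\max_YF-F^*$. After $N$ iterations of a consistent run,*
$$F(y)-F^*\le\Gamma_0\exp\Big(-\frac{N-N_0}{35m}\Big),\tag{8}$$
*where*
$$N_0=\log_2(12n)+33\ln\frac{\nu(X)}{\nu(Y)}+33m\ln^+\frac{32m^2M}{\Gamma_0}.$$

**Proof** We count the three kinds of update. Update (a) has occurred $\log_2(\Gamma_0/\Gamma)\le2m\ln(\Gamma_0/\Gamma)$ times. By (3), update (b) has occurred at most $\log_2(12n)$ times.

Let $t=\min\{1,\Gamma/(32m^2M)\}$, with $t=1$ if $M=0$. By convexity and Lemma 4(iii), $K$ contains $x^*+t(Y-x^*)$. Thus $\nu(K)\ge t^m\nu(Y)$. By Lemma 2 and $\ln(33/32)\ge1/33$, update (c) has occurred at most
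$$33\ln\frac{\nu(X)}{\nu(Y)}+33m\ln\frac1t$$
times. Moreover, $\ln(1/t)\le\ln(\Gamma_0/\Gamma)+\ln^+(32m^2M/\Gamma_0)$.

Adding the counts gives $N\le N_0+35m\ln(\Gamma_0/\Gamma)$. Lemma 4 now yields (8). ■

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $X$ be a convex body, let $F^*=\min_XF$, and let*
$$\Gamma_0\ge\frac1n\sum_i\Big(\max_Xf_i-\min_Xf_i\Big).$$
*Run Algorithm 1 with $T=\Lambda\tau$ and $b=\Lambda+\lceil\log_2T\rceil$. For every $\epsilon\in(0,1)$, all agents hold the same $y\in X$ with $F(y)-F^*\le\epsilon\Gamma_0$ after*
$$N=\Big\lceil35m\ln\frac1\epsilon+33m\ln(32m^2)+\log_2(12n)\Big\rceil\tag{9}$$
*iterations. This takes $N$ subgradients per agent and $(3T+2)N$ rounds, with messages of $O(m\log(nm\tau))$ bits.*

*On a fixed strongly connected digraph with routing weights, the same conclusion holds with $T=D$.*

**Proof** In both cases the hypotheses of the second part of Lemma 3 hold, by submultiplicativity of $\vartheta$ or by Lemma 1(b). The run is therefore consistent. Condition (5) holds, and Lemma 5 applies with $Y=X$ and $M\le\Gamma_0$. ■

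**Remark 2** *Upper bounds on $n$ and $\tau$ suffice to choose $T$ and $b$. For $\epsilon\le1/\max\{n,m\}$, the count (9) is $O(m\log(1/\epsilon))$. This is the optimal order even for a single processor minimizing over a cube [11]. The total traffic on each link is linear in $\log(1/\epsilon)$, whereas the bound of [14] for $m\ge2$ is quadratic.*

We now minimize over $\mathbb R^m$ and remove all prior knowledge.

**Algorithm 2** Every agent starts with $T=1$ and output $x_i=0$. Epoch $j=0,1,\dots$ has two halves of $2^j$ rounds each.

1. In the first half, start Algorithm 1 afresh with $X=[-2^j,2^j]^m$, $\Gamma_0=4^j$ and $b=T$. Perform $\lfloor2^j/(3T+2)\rfloor$ iterations. Messages carry the sender's $T$, and those with a different $T$ are ignored.

2. An agent that raised an alarm then doubles its $T$. In each round of the second half, every agent replaces $T$ by the largest among its own value and those it receives.

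3. At the end of the epoch, set $x_i$ to the agent's current $y$.

**Theorem 2** *Let Assumptions 1 and 2 hold, let every $G(k)$ be strongly connected, and suppose that $F$ has a minimizer in $\mathbb R^m$. Under Algorithm 2, the outputs of all agents coincide after finitely many rounds and converge exponentially with rate*
$$\rho=\frac1{4000\,m\Lambda\tau}.\tag{10}$$
*Every message has $O(m\Lambda\tau)$ bits. With the default weights, Assumption 2 is automatic, and an agent needs to know only its own cost and its current out-degree.*

**Proof** We first bound $T$. The largest value of $T$ at most doubles in each epoch, so $T\le2^j$ at the start of epoch $j$. Let $j_0=\lceil\log_2\tau\rceil$. From epoch $j_0$ on, the second half is long enough to spread the maximum. Hence all agents share one value of $T$ from epoch $j_0+1$ on, and this value is initially below $4\tau$. Thereafter $T$ doubles exactly when some agent raises an alarm.

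If $T\ge2\Lambda\tau$, then $b=T\ge\Lambda+\log_2T$, and Lemma 3 excludes alarms. Thus $T<4\Lambda\tau$ at all times. This gives the message size, and shows that only finitely many epochs contain an alarm.

Next, a run with a common $T$ and no alarm is consistent. Indeed, in the last round of each Flood, the two ends of every edge hold the same word. Strong connectivity makes all words equal. The common word is the largest initial one, since its owner never discards it. So all sufficiently late runs are consistent, and their outputs coincide.

Fix a minimizer $x^*$, put $Y=x^*+[-1,1]^m$, and choose $g_i^0\in\partial f_i(0)$. For large $j$ we have $Y\subset X$ and
$$f_i(0)-\min_Xf_i\le2^j\|g_i^0\|_1\le4^j .$$
Lemma 5 therefore applies. Since $\nu(X)/\nu(Y)=2^{jm}$ and $M$ is fixed, both $N_0$ and $\ln\Gamma_0$ are $O(j)$.

Epoch $j$ ends after $2^{j+2}-2$ rounds. If it is the last epoch completed after $k$ rounds, then $2^j>k/8$. Also $3T+2\le13\Lambda\tau$, so that epoch performed at least $k/(104\Lambda\tau)-1$ iterations. By (8), for large $k$,
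$$F(x_i(k))-F^*\le\exp\Big(-\frac{k}{3640\,m\Lambda\tau}+O(\log k)\Big).$$
This implies (10), with the finitely many earlier rounds absorbed into the constant of Definition 1. The final assertion follows from Lemma 1(a). ■

**Remark 3** *The constant in Definition 1 depends on the instance, but the rate (10) does not depend on the costs. For smooth strongly convex costs with condition number $\kappa$, accelerated methods such as [4] have rates proportional to $1/\sqrt\kappa$. On a given network, (10) is better once $\kappa$ is large enough relative to $m$, and it survives when $\kappa=\infty$. For well-conditioned problems in high dimension, those methods remain preferable.*

**Remark 4** *The saving in communication is paid for by local work. Each iteration solves a convex program for the largest ellipsoid in $K$, and the number of stored cuts grows during a run. We assume that this computation is exact.*

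## 4 Distributed optimization algorithm with continuous-time dynamics

Consider the first-order agents of [1],
$$\dot x_i=u_i,\qquad i=1,\dots,n.\tag{11}$$
Let the agents run Algorithm 2 with $\beta$ rounds per unit time, and let $\hat x_i(k)$ be its output after $k$ rounds. Apply the control
$$u_i(t)=-\alpha\big(x_i(t)-\hat x_i(\lfloor\beta t\rfloor)\big).\tag{12}$$

**Theorem 3** *Under the hypotheses of Theorem 2, let $\alpha>0$, $\beta>0$ and the initial states $x_i(0)$ be arbitrary. The system (11)–(12) reaches consensus and converges exponentially with every rate $\delta\in(0,\min\{\alpha,\beta\rho\})$, where $\rho$ is given by (10). If the minimizer $x^*$ is unique, then $x_i(t)\to x^*$.*

**Proof** Solving (11)–(12) gives
$$x_i(t)=e^{-\alpha t}x_i(0)+\int_0^t\alpha e^{-\alpha(t-s)}\hat x_i(\lfloor\beta s\rfloor)\,ds .$$
The weights in this expression are nonnegative and have total mass one. By Jensen's inequality and Theorem 2,
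$$F(x_i(t))-F^*\le e^{-\alpha t}\big(F(x_i(0))-F^*\big)+Ce^{\rho}\int_0^t\alpha e^{-\alpha(t-s)}e^{-\beta\rho s}\,ds .$$
The right side is $O(e^{-\delta t})$.

Once the outputs $\hat x_i$ coincide, each difference $x_i-x_j$ decays like $e^{-\alpha t}$. A finite convex function with a unique minimizer has bounded sublevel sets, which proves the last assertion. ■

**Remark 5** *Theorem 3 covers every fixed strongly connected digraph and arbitrary switching among such digraphs. Unlike the controller of [1], it uses synchronized samples and evaluates subgradients at an internal point rather than at $x_i(t)$.*

## 5 A lower bound over a general strongly connected graph

The following construction adapts the two-curve instances of [23, 24] to a network.

**Theorem 4** *Let $m=1$, and let the digraph be fixed and strongly connected with diameter $D$. Consider any deterministic protocol in which each link carries one of at most $2^B$ symbols per round, where $B$ is a positive integer. The agents may know the graph and their own entire cost functions.*

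*Put $J=4(nDB+2)$. For every $k\ge1$, there are convex $1$-Lipschitz costs, with a minimizer of $F$ in $[0,1]$, such that the output $x$ of some agent after $k$ rounds satisfies*
$$F(x)-F^*\ge\frac1{6n}J^{-4\lceil k/D\rceil}.\tag{13}$$

**Proof** *Reduction to two parties.* Choose agents $u$ and $v$ such that the distance from $u$ to $v$ is $D$. Give all other agents zero cost, and divide time into blocks of $D$ rounds.

The messages of $v$ in a block are determined by $f_v$ and the messages of $u$ in earlier blocks. Those of $u$ are determined by $f_u$ and the messages of $v$ up to the present block. Hence the first $k$ rounds are simulated by $R=2\lceil k/D\rceil$ alternating messages, starting with $v$. Each has at most $2^\ell$ values, where $\ell=nDB$. The output of $v$ is determined by $f_v$ and this transcript.

*The costs.* We define finite families $\mathcal A_r$ and $\mathcal P_r$ that index nondecreasing functions $[0,1)\to[-1,1]$. Let $\mathcal A_0$ consist of the zero function. Let $\mathcal P_0$ consist of the four functions $\operatorname{sign}(x-s)$ with $s\in\{0,\frac13,\frac23,1\}$.

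For $1\le j\le J$, put $I_j=[\frac{j-1}J,\frac jJ)$ and $h_j=(2j-1-J)/J$. Set
$$\mathcal A_r=(\mathcal P_{r-1})^J,\qquad\mathcal P_r=\{1,\dots,J\}\times\mathcal A_{r-1}.$$

- The element $(p_1,\dots,p_J)\in\mathcal A_r$ represents the function equal to $h_j+p_j(Jx-j+1)/J$ on each $I_j$.
- The element $(j,a)\in\mathcal P_r$ represents the function equal to $-h_j+a(Jx-j+1)/J$ on $I_j$, to $-1$ on its left, and to $1$ on its right.

These functions are nondecreasing with values in $[-1,1]$. Their sum is nonpositive to the left of $I_j$ and nonnegative to its right. On $I_j$ it equals
$$(p_j+a)(Jx-j+1)/J,\tag{14}$$
a rescaled sum of the same kind with the two roles exchanged.

Give $v$ a member of $\mathcal A_R$ and $u$ a member of $\mathcal P_R$ as the derivatives of their costs. Extend both derivatives by $-1$ on $(-\infty,0)$ and by $1$ on $[1,\infty)$.

*Fixing the transcript.* With $r$ messages left, we maintain two sets. The next speaker has a subset of $\mathcal A_r$ of density at least $1/4$. The listener has a subset of $\mathcal P_r$ of density at least $1/2$. Each retained element stands for one original input of that agent, and all retained pairs produce the same transcript so far. This holds initially with the full families.

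Fix the speaker's most frequent message. The remaining subset of $\mathcal A_r$ has density at least $2^{-\ell-2}$, and it lies in the product of its $J$ projections. So at most $\ell+2=J/4$ projections have density below $1/2$. Call the other indices good.

The listener's elements with a good index have density at least $1/4$ in $\mathcal P_r$. Hence, for some good $j$, the listener's fiber over $j$ has density at least $1/4$ in $\mathcal A_{r-1}$. Keep this fiber. For the speaker, keep the $j$-th projection and fix one extension of each of its elements. The invariant now holds for $r-1$, with the roles exchanged.

*Conclusion.* Since $R$ is even, we end with one input of $v$ and two inputs of $u$ that give the same transcript. The latter correspond to distinct $s,s'\in\{0,\frac13,\frac23,1\}$.

By (14), the two instances share an interval $I$ of length $J^{-R}$. In the affine coordinate $\xi\in[0,1]$ of $I$, their total costs exceed their minima by $J^{-2R}|\xi-s|$ and $J^{-2R}|\xi-s'|$. Outside $I$, neither cost is smaller than at the nearest endpoint.

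Agent $v$ gives the same output in both instances, and $|s-s'|\ge1/3$. Its error in the total cost is therefore at least $J^{-2R}/6$ in one of them. Dividing by $n$ proves (13). ■

**Remark 6** *Theorem 4 extends to any $m$ by using only the first coordinate. For $\epsilon\le n^{-2}$ small enough, it shows that $\Omega(D\log(1/\epsilon)/\log(nB))$ rounds are necessary in the worst case. With routing weights and $B=O(m\log(nm))$, Theorem 1 uses $O(mD\log(1/\epsilon))$ rounds for small $\epsilon$. The two bounds differ by a factor $O(m\log(nm))$ on every strongly connected digraph.*

## 6 Examples

The following examples are analytic.

**Example 1.** Take the directed cycle with $n\ge5$, unit weights and $f_i(x)=x^2/2$. The matrix $L_1L_2$ has the eigenvalue $\lambda=(1-e^{2\pi\mathrm i/n})^2$, and
$$\operatorname{Re}\lambda=-4\sin^2(\pi/n)\cos(2\pi/n)<0 .$$
The corresponding mode of the continuous-time protocol in [1] has characteristic polynomial $(s+\alpha)(s+\beta\lambda)$. It is unstable for all $\alpha,\beta>0$, so the spectral condition of [1] cannot be dropped for that protocol. Theorem 3 applies to this network for all gains.

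**Example 2.** The five costs in the simulation of [1] include $0.1e^{-0.2x}+x+5$ and $0.3e^{-0.3x}-2x$. Neither is strongly convex, and neither has a globally Lipschitz gradient. All five are convex and their sum is coercive, so Theorems 2 and 3 cover this example.

The same rate (10) holds on a given network for least absolute deviations, $f_i(x)=\|A_ix-b_i\|_1$, and for the degenerate costs $f_i(x)=\|A_ix-b_i\|^4$. It does not depend on the data $A_i,b_i$.

## 7 Conclusion

A finite-bit protocol has been given that minimizes a sum of arbitrary convex costs over strongly connected digraphs, at an exponential rate set by the dimension and the network alone. When every round is strongly connected and a minimizer exists, it needs no global information, and its sampled-data form converges for all positive gains. On fixed digraphs, the version with routing weights is optimal among deterministic protocols up to the factor in Remark 6. Two questions remain open here: whether the factor $m$ in the number of rounds is necessary, and whether Theorem 2 extends to digraphs that are only jointly strongly connected.

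## References

[1] D. Wang, Z. Wang, D. Wang, and W. Wang, "Distributed optimization for multiagent systems over general strongly connected digraph," in *Chinese Control Conference*, 2017.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, 2017.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

[4] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient methods over unbalanced directed graphs," *SIAM Journal on Optimization*, vol. 34, 2024.

[5] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

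[6] C. H. J. Pang, "Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications," arXiv:1811.11380, 2018.

[7] J. Zhang, Y. Hao, L. Liu, and H. Ji, "Fully distributed continuous-time algorithm for nonconvex optimization over unbalanced directed networks," arXiv:2211.16977, 2022.

[8] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, 2015.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Advances in Neural Information Processing Systems*, 2018.

[10] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

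[12] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady*, vol. 37, 1988.

[13] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Transactions on Control of Network Systems*, vol. 2, 2015.

[14] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[15] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *ACM–SIAM Symposium on Discrete Algorithms*, 2020.

[16] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *ACM Symposium on Theory of Computing*, 2024.

[17] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

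[18] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *IEEE Symposium on Foundations of Computer Science*, 2003.

[19] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *Allerton Conference on Communication, Control, and Computing*, 2007.

[20] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[21] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.

[22] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[23] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, vol. 37, 2007.

[24] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *ACM Symposium on Principles of Database Systems*, 2019.
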